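\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\alg}{\texttt{FoIL}}

\title{\alg: Imitation Learning From Observation Alone\\ Faster Than Model Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many online episodes are needed to imitate an expert whose actions are hidden. The \texttt{MobILE} theorem of Kidambi, Chang and Sun pays for learning the whole transition model in its leading term, as do later model-based guarantees. We present an algorithm, \alg, for which that price decays as $1/T$ instead of $1/\sqrt T$. In a time-homogeneous MDP with $S$ states, $A$ actions and horizon $H$, given $T$ episodes, $N$ expert trajectories and a cost class $\F$, its imitation gap is
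\[
\widetilde O\Big(H\sqrt{SA/T}+HS^2A/T+H\sqrt{\min\{S,\ln(2|\F|)\}/N}\Big).
\]
We prove that this is minimax optimal up to logarithmic factors once $T\ge S^3A$. For kernelized nonlinear regulators with $d$ features, the same theorem removes the state dimension from the leading model-dependent term. That term becomes $Hd/\sqrt T$, which we also prove optimal.
\end{abstract}

\section{Introduction}

In \emph{Imitation Learning from Observation Alone} (ILFO), the learner sees the states that an expert visits, but neither its actions nor any costs. It has to discover by interaction which actions reproduce the demonstrations.

Kidambi, Chang and Sun \cite{mobile} solve this problem by optimistic distribution matching in a calibrated model. Their main theorem bounds the expected suboptimality of the best of $T$ iterates by
\begin{equation}\label{eq:mobile}
O\Big(H^{2.5}\sqrt{\I_T/T}+H\sqrt{\ln(TH|\F|)/N}\Big),
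\end{equation}
where $\I_T$ is an information gain. In their discrete and kernelized nonlinear regulator (KNR) examples, $\I_T=\widetilde O(H\beta d)$. Here $d$ counts the directions to explore, and the squared confidence radius $\beta$ is the price of estimating an entire next-state distribution. For discrete MDPs $d=SA$ and $\beta\approx S$. For KNRs with state dimension $d_s$, $\beta\approx d+d_s$.

When the cost is known, discrete reinforcement learning avoids $\beta$ in its leading term by concentrating around one fixed optimal value function. That argument is unavailable in ILFO, because the discriminator is fitted to the learner's own data.

We introduce \alg\ (\underline{Fo}recast-based \underline{I}mitation \underline{L}earning). In each round it announces a model from the confidence set and plans in it. No single announced model needs to be optimistic. The sequence of models only has to pass a small family of statistical tests, and this can be arranged however the discriminator adapts.

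\paragraph{Our Contributions:} Table~\ref{tab:rates} compares the rates.
\begin{enumerate}
\item Theorem~\ref{thm:main} replaces the first term of \eqref{eq:mobile} by $\widetilde O\big(H\sqrt{(\kappa d+\ln|\F|)/T}+H\beta d/T\big)$, where $\kappa=1$ for discrete MDPs and $\kappa=d$ for KNRs. It holds with high probability, for the policy actually returned, and for all costs in $\F$ at once.
\item Theorem~\ref{thm:lower} gives matching lower bounds. For discrete MDPs and $T\ge S^3A$, this determines the minimax rate in $S,A,H,T,N$ and $|\F|$ up to logarithmic factors. To our knowledge this rate was not previously known.
\item Theorem~\ref{thm:main} uses a local linearity property that both model classes have. Without it we improve \eqref{eq:mobile} only in $H$ (Proposition~\ref{prop:general}). We show that a bound in terms of the information gain alone must keep the square root.
\end{enumerate}

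\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Discrete MDPs & KNRs\\
\midrule
\texttt{MobILE} \cite{mobile} & $H^3\sqrt{S^2A/T}$ & $H^3\sqrt{d(d+d_s)/T}$\\
Plug-in model (Proposition~\ref{prop:general}) & $H\sqrt{S^2A/T}$ & $H\sqrt{d(d+d_s)/T}$\\
\alg\ (Theorem~\ref{thm:main}) & $H\sqrt{SA/T}+HS^2A/T$ & $H\sqrt{(d^2+\ln|\F|)/T}+Hdd_s/T$\\
Lower bound (Theorem~\ref{thm:lower}) & $H\sqrt{SA/T}$ & $H\sqrt{d^2/T}$\\
\bottomrule
\end{tabular}
\caption{The part of the imitation gap that depends on $T$, without logarithmic factors.}\label{tab:rates}
\end{table}

\subsection{Related Works}

\noindent\textbf{Imitation Learning.} Running a no-regret learner over costs goes back to \cite{syed}. With unknown discrete dynamics, the interaction bounds of \cite{shani,xu} are quadratic in $S$; that of \cite{xu} is $\widetilde O(H^3S^2A/\epsilon^2)$, with expert actions and step-dependent transitions. The closest general result is that of Li, Zhou and Zhang \cite{mbail}. Their worst-case model term is $\widetilde O(H\sqrt{d_E\ln|\mathcal P|/T})$ for a model class $\mathcal P$ of eluder dimension $d_E$. This is already linear in $H$, but the entropy of $\mathcal P$, of order $S^2A$ for discrete MDPs, remains in the leading term. The fast rates of \cite{fast} concern a regularized objective.

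\noindent\textbf{Imitation Learning from Observation Alone.} Besides \cite{mobile}, guarantees without expert actions appear in \cite{fail}, in \cite{soar} for discrete MDPs with interaction complexity proportional to $S^4A$, and in \cite{moulin} for linear MDPs. Earlier lower bounds include $\Omega(\sqrt{AT})$ regret \cite{mobile} and bounds of order $\epsilon^{-2}$ on interactions and demonstrations \cite{moulin,mbail}.

\noindent\textbf{Model-Based RL and Adversarial MDPs.} For one known cost, Zhang, Ji and Du \cite{mvp} obtain $\widetilde O(H\sqrt{SA/T}+HS^2A/T)$ in our normalization. We match both terms in ILFO. For adversarial losses, the optimal dependence on $S$ was reached in \cite{tiapkin,kulkarni}. Recently Li and Tsuchiya \cite{lt} and Zhang \cite{bomd} obtained the minimax regret for layered MDPs. Both correct the model error with observed transitions, and \cite{bomd} already reduces the remaining error to squared Hellinger distances, as we do by another route. These theorems are stated for discrete states and oblivious losses, whereas imitation produces adaptive losses. Even granting an extension, layering multiplies the number of states by $H$. The bound of \cite{lt} would then give $H^{3/2}\sqrt{SA/T}$ plus a term of order at least $H^6S^4A^3/T$.

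\noindent\textbf{Forecasting and Other Tools.} Choosing predictions to pass tests is defensive forecasting \cite{vovk,fosterhart}. Best responses to such predictions are studied in \cite{noarov}, and their computation by expected variational inequalities in \cite{farina}. Lemma~\ref{lem:forecast} combines this method with Catoni's influence function \cite{catoni}. We also borrow reward-free exploration \cite{jin}, uncertainty-weighted design matrices \cite{he}, and stopping at uncertain state-action pairs \cite{cassel,moulin}. What we add is a family of tests for transition models, and the proof that passing them suffices for imitation at the stated rates.

\section{Setting}

An episode starts at a fixed state $s_0$. For $h=0,\dots,H-1$, a policy picks $a_h$ and the next state is $s_{h+1}\sim P^\star(x_h)$, where $x_h=(s_h,a_h)\in\mathcal X=\mathcal S\times\mathcal A$. Policies may be randomized and history dependent. For $f:\mathcal S\to[0,1]$ and a trajectory $\tau$, put $f(\tau)=\frac1H\sum_{h=1}^Hf(s_h)$. Let $J_P(\pi,f)$ be its mean under $\pi$ and $P$, and write $J=J_{P^\star}$.

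The learner receives $N$ independent state trajectories of an arbitrary expert $\pi^e$. Their empirical mean of $f(\tau)$ is $\widehat J^e(f)$. Costs are never observed. We measure
\[
\Gap(\pi)=H\max_{f\in\F}\big[J(\pi,f)-J(\pi^e,f)\big].
\]

We write $PU(x)$ and $\Var_PU(x)$ for the mean and variance of $U$ under $P(x)$, and $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. The symbol $\lesssim$ hides absolute constants. As in \cite{mobile}, planning in a given model is exact, and all selections are taken to be measurable.

\subsection{Function Approximation Setup}

\begin{assumption}\label{as:real}
The class $\F$ is finite and contains the true cost, and $P^\star=P_{\theta^\star}$ belongs to a known family $\{P_\theta\}$ with a Euclidean parameter. There are known features $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi\|_2\le1$, and a known $K$, such that $\|P_\theta(x)-P_\theta(x')\|_1\le K\|\phi(x)-\phi(x')\|_2$.
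\end{assumption}

Thus $\Gap$ bounds the suboptimality in true total cost. Set $\kappa=1$ if every $\phi(x)$ is a standard basis vector, and $\kappa=d$ otherwise. Given $\lambda>0$ and $\beta\ge1$, let $\Lambda_k=\lambda I+\sum\phi(x)\phi(x)^\top$, summed over the first $k-1$ episodes, and let $b_k(x)=\beta\|\phi(x)\|^2_{\Lambda_k^{-1}}$. For $\delta\in(0,1)$ define
\[
\ell=\ln\frac{e\,dTH(1+K)(1+1/\lambda)}{\delta},\qquad \iota=\kappa\ell,\qquad
B=\beta+\iota+\sqrt{\frac{\kappa T}{d}},\qquad \eta=\frac{\iota}{B},\qquad \Delta=\frac{Bd\ell}{T}.
\]
The notation $\widetilde O$ hides powers of $\ell$.

\section{Algorithm}

\alg\ (Algorithm~\ref{alg:main}) uses $3T$ episodes. It first explores, which yields a confidence set of models and a list of exploration policies. It then imitates, and replays those policies to check its forecasts against fresh transitions.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
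\begin{algorithmic}[1]
\STATE Set $\Sigma_1=\lambda I$. Throughout, $u_k(x)=\min\{1,B\|\phi(x)\|^2_{\Sigma_k^{-1}}\}$.
\FOR{$k=1,\dots,T$}
\STATE Pick any $\theta_k$ in the confidence set $\Theta_k$ and run $\rho_k\in\arg\max_\pi p^{u_k}_{\theta_k}(\pi)$.
\STATE Form $X_k$ by \eqref{eq:design} and set $\Sigma_{k+1}=\Sigma_k+X_k$.
\ENDFOR
\STATE Let $\Sigma,\Lambda,\Theta,u,b$ be the objects with index $T+1$. Give each test $j$ the weight $M_{1,j}=1$.
\FOR{$t=1,\dots,T$}
\STATE Compute the cost $f_t$. Draw a forecast $\vartheta_t\in\Theta$ from a law satisfying \eqref{eq:hedge}.
\STATE Run the policy $\pi_t$ given by \eqref{eq:plan} for $\vartheta_t$, obtaining $\tau_t$.
\STATE Run one replay episode and update the weights by \eqref{eq:wealth}.
\ENDFOR
\STATE \textbf{Return} $\bar\pi$, which follows a uniformly drawn $\pi_t$ for the whole episode.
\end{algorithmic}
\end{algorithm}

\subsection{Components of \alg}

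\textbf{Stopped process:} Given $u:\mathcal X\to[0,1]$, imagine that after $x_h$ is chosen the episode stops with probability $u(x_h)$ and incurs no further cost. This is used only in planning and analysis. Let $\nu_h$ be the sub-probability law of $x_h$ on the event that step $h$ is reached, and let $\mu_h=(1-u)\nu_h$. We write $\mu_h(g)$ for an integral. The probability of stopping is
\[
p^u_P(\pi)=\sum_h\nu_h(u)=\E_{\pi,P}\Big[1-\prod_h(1-u(x_h))\Big],
\]
and $p^u_\theta$ abbreviates $p^u_{P_\theta}$. The stopped cost $J^u_P$ satisfies $J^u_P\le J_P\le J^u_P+p^u_P$.

\textbf{Exploration and replay:} Along an episode of $\rho_k$, let $\omega_h$ be the largest number in $[0,1]$ for which $B\sum_{i\le h}\omega_i\|\phi(x_i)\|^2_{\Sigma_k^{-1}}\le1$. It is determined before $s_{h+1}$ is drawn. Put
\begin{equation}\label{eq:design}
X_k=\sum_h\omega_h\phi(x_h)\phi(x_h)^\top .
\end{equation}
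Since $\operatorname{tr}(\Sigma_k^{-1}X_k)\le1/B$, we have $X_k\preceq\Sigma_k/B$. A \emph{replay episode} draws $k$ uniformly from $\{1,\dots,T\}$, runs $\rho_k$ afresh, and computes weights $\omega_h$ by the same rule from $\Sigma_k$.

\textbf{Cost update and planning:} Let $g_t(f)=f(\tau_t)-\widehat J^e(f)$. The cost $f_t$ is the average of the $f\in\F$ with weights proportional to $\exp\big(\sqrt{\ln|\F|/T}\sum_{i<t}g_i(f)\big)$. For a candidate forecast $\vartheta$, set $V_H=0$ and
\begin{equation}\label{eq:plan}
U_h=f_t/H+V_{h+1},\qquad V_h(s)=\min_a\,(1-u(s,a))\,P_\vartheta U_h(s,a).
\end{equation}
These functions take values in $[0,1]$. The policy associated with $\vartheta$ plays the minimizing actions.

\textbf{Tests:} Assumption~\ref{as:res} below attaches three objects to $(\vartheta,x,U_h)$: a residual $\xi_{h,x}$, an affine map $z_{h,x}$, and a variance proxy $v_{h,x}$. The quantity $\langle z_{h,x}(\theta),\phi(x)\rangle$ linearizes $(P_\theta-P_\vartheta)U_h(x)$. A test consists of an observed statistic $Z$, an affine function $L(\theta)$ that approximates its mean and vanishes at $\vartheta$, and an allowance $r$. Let $C_0$ be a sufficiently large absolute constant.

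Test $0$ checks that the forecast does not understate the learner's cost. With $\mu_h$ computed under $P_\vartheta$ and its associated policy,
\[
Z_0=\eta\big(f_t(\tau_t)-V_0(s_0)\big),\qquad
L_0(\theta)=\eta\sum_h\int\langle z_{h,x}(\theta),\phi(x)\rangle\,\mu_h(dx),\qquad
r_0=C_0\eta(\eta+\ell\Delta).
\]

The other tests check that it does not overstate the cost anywhere. Choose $\mathcal N\subset\mathcal X$ so that $\phi(\mathcal N)$ is a minimal net of $\phi(\mathcal X)$ of radius $1/(TH(1+K+T/\lambda))$. There is one test for each $h$ and each $x\in\mathcal N$ with $0<u(x)<1$. With $\psi=\Sigma^{-1}\phi(x)$, $w=\|\phi(x)\|^2_{\Sigma^{-1}}$, and a sum over the replay episode,
\begin{gather*}
Z_{h,x}=-\frac\eta w\sum_i\omega_i\langle\psi,\phi(x_i)\rangle\,\xi_{h,x}(x_i,s_{i+1}),\\
L_{h,x}(\theta)=-\frac{\eta}{wT}\langle z_{h,x}(\theta),\phi(x)\rangle,\qquad
r_{h,x}=\frac{C_0}T\Big(\frac{\eta^2v_{h,x}}w+\iota\Big).
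\end{gather*}
The set $\mathcal J$ of all tests satisfies $\ln(|\mathcal J|/\delta)\lesssim\iota$. This follows from the volumetric bound on nets, or from $|\mathcal N|\le d$ for basis-vector features.

\textbf{Forecast:} Let $G_\vartheta(\theta)=\sum_jM_{t,j}e^{-r_j}L_j(\theta)/\sum_jM_{t,j}$, with $L_j,r_j$ computed for $\vartheta$. We draw $\vartheta_t$ from a finitely supported law such that
\begin{equation}\label{eq:hedge}
\E_{\vartheta_t}G_{\vartheta_t}(\theta)\le1/T\qquad\text{for every }\theta\in\Theta.
\end{equation}
Lemma~\ref{lem:forecast} constructs this law by projected gradient ascent. After the two episodes of round $t$, we set
\begin{equation}\label{eq:wealth}
M_{t+1,j}=M_{t,j}\,e^{-r_{t,j}}\big(1+Z_{t,j}+Z_{t,j}^2/2\big).
\end{equation}

\subsection{Exploration And Imitation Tradeoff}

Exploration makes the squared model error along every policy of order $\Delta$. Planning in one fitted model loses the square root of that error. The tests remove this first-order loss on average over rounds, and leave $\eta+\ell\Delta$. They use only transitions drawn after the forecast, so no union bound over value functions is needed. Increasing $B$ lowers $\eta$ and raises $\Delta$, and our choice balances them.

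\section{Analysis}

We state two conditions on the model class, give the main theorem, and then specialize it.

\begin{assumption}[Calibrated set]\label{as:cal}
From the first $k-1$ episodes one can form a compact convex set $\Theta_k$ of parameters with $D^2(P_\theta(x),P_{\theta'}(x))\le b_k(x)$ for all $x$ and all $\theta,\theta'\in\Theta_k$. Under any data collection rule, with probability at least $1-\delta$, $\theta^\star\in\Theta_k$ for all $k\le T+1$.
\end{assumption}

If some $\Theta_k$ is empty, the algorithm returns any policy. Since $\Sigma_k\preceq\Lambda_k$ and $B\ge\beta$,
\begin{equation}\label{eq:bu}
b_k(x)\le u_k(x)\quad\text{whenever }u_k(x)<1.
\end{equation}

\begin{assumption}[Linear residuals]\label{as:res}
For $\vartheta\in\Theta$, $x\in\mathcal X$ and $U:\mathcal S\to[0,1]$, put $v=\Var_{P_\vartheta}U(x)+b(x)$. There are a known function $\xi(x',s')$ and a known affine map $z:\Theta\to\mathbb R^d$ with $z(\vartheta)=0$ such that, for all $\theta\in\Theta$:
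\begin{enumerate}
\item[(a)] $|(P_\theta-P_\vartheta)U(x)-\langle z(\theta),\phi(x)\rangle|\le b(x)$;
\item[(b)] for every $x'$ and $s'\sim P_\theta(x')$, $\xi(x',s')$ has mean $\langle z(\theta),\phi(x')\rangle$ and variance at most $6v$;
\item[(c)] $\|z(\theta)\|_\Lambda^2\le6\beta v$ and $\lambda\|z(\theta)\|_2^2\le6v$.
\end{enumerate}
\end{assumption}

\begin{example}[Discrete MDPs]\label{ex:tab}
Every discrete MDP satisfies these conditions with $\phi(x)=e_x$, $d=SA$, $\kappa=\lambda=1$, $K=2$ and $\beta=O(S\ell)$. See Appendix~\ref{app:tab}.
\end{example}

\begin{example}[KNRs \cite{knr}]\label{ex:knr}
Let $P_\theta(x)=\mathrm N(\theta\phi(x),\sigma^2I)$, where $\theta\in\mathbb R^{d_s\times d}$ has operator norm at most $R$, and $\sigma,R$ are known. The conditions hold with $\lambda=\sigma^2/R^2$, $K=R/\sigma$ and $\beta=O(d_s+d\ell)$. See Appendix~\ref{app:knr}.
\end{example}

\subsection{Imitation Gap Bound}

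\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{as:real}--\ref{as:res}, with probability at least $1-6\delta$, Algorithm~\ref{alg:main} returns a policy with
\[
\Gap(\bar\pi)\lesssim H\ell^2\left(\sqrt{\frac{\kappa d}{T}}+\frac{\beta d}{T}\right)+H\sqrt{\frac{\ln(2|\F|/\delta)}{\min\{N,T\}}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The best iterate is at least as good as $\bar\pi$ for the true cost. Taking $\delta=1/T$ therefore also gives a guarantee of the type \eqref{eq:mobile}. Unlike those of \cite{mobile}, our iterates may depend on the step $h$.

\begin{corollary}[Discrete MDPs]\label{cor:tab}
For every discrete MDP and every expert, Algorithm~\ref{alg:main}, run on a $1/T$-net of $\F$, achieves with probability at least $1-6\delta$
\[
\Gap(\bar\pi)\le\widetilde O\left(H\sqrt{\frac{SA}T}+\frac{HS^2A}T+H\sqrt{\frac{\min\{S,\ln(2|\F|)\}}N}\right).
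\]
Apart from maintaining the weights over $\F$, it solves $\mathrm{poly}(S,A,H,T)$ dynamic programs and convex projections.
\end{corollary}

\begin{corollary}[KNRs]\label{cor:knr}
In Example~\ref{ex:knr}, with probability at least $1-6\delta$,
\[
\Gap(\bar\pi)\le\widetilde O\left(\frac{Hd}{\sqrt T}+\frac{Hdd_s}T+H\sqrt{\frac{\ln(2|\F|)}{\min\{N,T\}}}\right).
\]
\end{corollary}

For comparison, we record what calibration alone gives. Let $\widehat P_k$ and $\sigma_k$ be a model and an uncertainty measure built from the first $k-1$ episodes. With suprema over data collection rules, define
\[
\I_T=\sup\E\sum_{k\le T}\sum_h\min\{1,\sigma_k^2(x_h^k)\},\qquad
\bar\I_T=\sup\E\sum_{k\le T}\min\Big\{1,\sum_h\sigma_k^2(x_h^k)\Big\}\le\I_T .
\]
The first quantity is the information gain in \eqref{eq:mobile}.

\begin{proposition}[General calibrated models]\label{prop:general}
Suppose, as in \cite{mobile}, that with probability at least $1-\delta$, $\|\widehat P_k(x)-P^\star(x)\|_1\le\sigma_k(x)$ for all $k,x$. Then $T$ episodes suffice to return $\hat\pi$ with
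\[
\E\Gap(\hat\pi)\lesssim H^{3/2}\sqrt{\I_T/T}+H\sqrt{\ln(2|\F|)/N}+H\delta.
\]
If the hypothesis holds with $D$ in place of $\|\cdot\|_1$, the first term becomes $H\sqrt{\bar\I_T/T}$.
\end{proposition}

The Hellinger version covers the Gaussian models of bounded eluder dimension in \cite{mobile}. It is of the same type as the bound of \cite{mbail}, and we claim no advance over that work for such classes. Under Assumption~\ref{as:cal} we may take $\sigma_k^2=b_k$, and the determinant argument in Lemma~\ref{lem:explore} gives $\bar\I_T\le2\beta d\ell$. This yields the second row of Table~\ref{tab:rates}, which is the better choice for KNRs when $\ln|\F|$ exceeds $d(d+d_s)$.

\subsection{Lower Bounds and the Minimax Rate of ILFO}

\begin{theorem}\label{thm:lower}
Let $H\ge2$. Consider any algorithm that uses $T$ episodes and $N$ demonstrations and returns a policy $\hat\pi$.
\begin{enumerate}
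\item[(i)] For $S\ge4$ and $A\ge2$, some discrete MDP with $|\F|=1$ has $\E\Gap(\hat\pi)\gtrsim H\min\{1,\sqrt{SA/T}\}$.
\item[(ii)] For $d\ge2$, some KNR with $d_s=\sigma=|\F|=1$ and $R=O(\sqrt{\ln H})$ has $\E\Gap(\hat\pi)\gtrsim H\min\{1,d/\sqrt T\}$.
\item[(iii)] For $m\ge1$, some instance with known transitions, $S=3m+1$, $A=2$ and $|\F|=2^m$ has $\E\Gap(\hat\pi)\gtrsim H\min\{1,\sqrt{m/N}\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combine (i) and (iii) with Corollary~\ref{cor:tab}, adding unused states, duplicate actions and dominated costs where needed. For $S\ge4$, $A,|\F|\ge2$ and $T\ge S^3A$, the minimax expected gap in discrete MDPs is
\[
\widetilde\Theta\left(H\min\left\{1,\ \sqrt{\frac{SA}T}+\sqrt{\frac{\min\{S,\ln|\F|\}}N}\right\}\right).
\]
Part (ii) matches the first term of Corollary~\ref{cor:knr}. Its instances have $\bar\I_T=\widetilde O(d^2)$, so $H\sqrt{\bar\I_T/T}$ is optimal, up to logarithmic factors, among bounds stated through $\bar\I_T$ alone.

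\section{Conclusions}

In discrete MDPs and KNRs, the price of estimating full next-state distributions is a lower-order term for ILFO. Three questions remain open here. We do not know whether the term $HS^2A/T$ can be removed. We have not determined the best dependence on $\ln|\F|$ in the online term for KNRs. Finally, our bounds concern the returned policy and do not control the cost incurred while exploring.

\appendix

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:main}

We prove Theorem~\ref{thm:main} first and treat the examples afterwards. Since $\Gap\le H$, in its proof we may assume
\begin{equation}\label{eq:wlog}
\ell^2\big(\sqrt{\kappa d/T}+\beta d/T\big)\le1/3.
\end{equation}
This gives $B\le T$ and $1/T\le\eta\le1$.

The first lemma shows that the stopped cost is linear in the model, up to an error of the order of the stopping probability.

\begin{lemma}[Perturbation]\label{lem:pert}
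Suppose $D^2(P(x),Q(x))\le u(x)$ whenever $u(x)<1$. Fix $\pi$ and $f$, and let $p=p_Q^u(\pi)$. Then:
\begin{enumerate}
\item[(a)] $p_P^u(\pi)\le24p$.
\item[(b)] $|J_P^u(\pi,f)-J_Q^u(\pi,f)|\lesssim\sqrt p$.
\item[(c)] Let $\pi$ be Markov, with stopped occupancies $\mu_h$ and stopped values $V_h$ under $Q$, and let $U_h=f/H+V_{h+1}$. Then
\[
\Big|J_P^u(\pi,f)-J_Q^u(\pi,f)-\sum_h\mu_h\big((P-Q)U_h\big)\Big|\le24p\ln(4H^2T)+1/T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Run the stopped process under $Q_\alpha=(1-\alpha)Q+\alpha P$, with stopping probability $p(\alpha)$. For $0<\alpha<1$, let $\zeta_h=\frac{d(P-Q)(x_h)}{dQ_\alpha(x_h)}(s_{h+1})$ if the transition at step $h$ occurs, and $\zeta_h=0$ otherwise. These are bounded martingale differences, and $|\zeta_h|$ has conditional mean at most $2$.

Cauchy--Schwarz gives $(\sqrt{dP}+\sqrt{dQ})^2\le dQ_\alpha/(\alpha(1-\alpha))$. Hence the conditional second moment of $\zeta_h$ is at most $(1-u)D^2/(\alpha(1-\alpha))\le u(x_h)/(\alpha(1-\alpha))$, and
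\[
\E_\alpha\Big(\sum_h\zeta_h\Big)^2=\E_\alpha\sum_h\zeta_h^2\le\frac{p(\alpha)}{\alpha(1-\alpha)}.
\]

Let $Y\in[0,1]$ be a function of the stopped trajectory. Then $y(\alpha)=\E_\alpha Y$ is a polynomial, and $y(\alpha+\epsilon)=\E_\alpha[Y\prod_h(1+\epsilon\zeta_h)]$. So $y'=\E_\alpha[Y\sum_h\zeta_h]$ and
\[
y''=\E_\alpha\Big[Y\sum_{h\ne h'}\zeta_h\zeta_{h'}\Big]=\E_\alpha\Big[Y\Big(\sum_h\zeta_h\Big)^2\Big]-\E_\alpha\Big[Y\sum_h\zeta_h^2\Big].
\]
Both terms on the right are nonnegative. It follows that
\[
|y'|\le\sqrt{\frac{y(\alpha)p(\alpha)}{\alpha(1-\alpha)}},\qquad
|y''|\le\min\Big\{\frac{p(\alpha)}{\alpha(1-\alpha)},\,4H^2\Big\}.
\]

Take $Y$ to be the indicator of stopping. Since $\int_0^1(\alpha(1-\alpha))^{-1/2}d\alpha<\ln24$, Gr\"onwall's inequality gives $p(\alpha)\le24p$ on $[0,1]$. This proves (a).

Now take $Y$ to be the stopped cost. Integrating the bound on $y'$ proves (b). Differentiating one kernel at a time gives $y'(0)=\sum_h\mu_h((P-Q)U_h)$, where earlier costs cancel because $P-Q$ has mass zero. The Taylor remainder is at most $\int_0^1(1-\alpha)|y''|\,d\alpha$. Splitting this integral at $1/(4H^2T)$ proves (c).
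\end{proof}

Let $\E_k$ denote expectation given the first $k-1$ exploration episodes, and put $\bar\Sigma=\sum_{k\le T}\E_kX_k$. Given the exploration phase, the matrix $X=\sum_h\omega_h\phi(x_h)\phi(x_h)^\top$ of a replay episode satisfies
\begin{equation}\label{eq:replay}
\E X=\bar\Sigma/T,\qquad X\preceq\Sigma/B.
\end{equation}

\begin{lemma}[Exploration]\label{lem:explore}
With probability at least $1-3\delta$, we have $\theta^\star\in\Theta$ and, for an absolute constant $C$,
\begin{gather}
p^u_\theta(\pi)\le C\Delta\quad\text{for all }\theta\in\Theta\text{ and all }\pi,\label{eq:cover}\\
-C\sqrt\eta\,\Sigma\preceq\Sigma-\lambda I-\bar\Sigma\preceq C\sqrt\eta\,\Sigma.\label{eq:gram}
\end{gather}
\end{lemma}

\begin{proof}
Let $y_k=B\operatorname{tr}(\Sigma_k^{-1}X_k)$. By the choice of weights,
\[
y_k=\min\Big\{1,B\sum_h\|\phi(x_h)\|^2_{\Sigma_k^{-1}}\Big\}\ge1-\prod_h(1-u_k(x_h)).
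\]
On the event of Assumption~\ref{as:cal}, combine \eqref{eq:bu}, Lemma~\ref{lem:pert}(a), $u\le u_k$ and the choice of $\rho_k$. For every $k\le T$, $\theta\in\Theta$ and $\pi$,
\[
p^u_\theta(\pi)\le24\,p^{u_k}_{\theta^\star}(\pi)\le24^2p^{u_k}_{\theta_k}(\rho_k)\le24^3p^{u_k}_{\theta^\star}(\rho_k)\le24^3\,\E_ky_k.
\]
Also $y_k/B\le2\ln(1+y_k/B)\le2\ln(\det\Sigma_{k+1}/\det\Sigma_k)$, so $\sum_ky_k\le2Bd\ell$. Lemma~\ref{lem:mart} with $\epsilon=1/2$ gives $\sum_k\E_ky_k\lesssim Bd\ell$ with probability at least $1-\delta$. Averaging over $k$ proves \eqref{eq:cover}.

For \eqref{eq:gram}, fix a unit vector $n$ and a level $m=2^i\lambda$ with $0\le i\le\lceil\log_2(1+TH/\lambda)\rceil$. The variables $\mathbf 1\{n^\top\Sigma_kn\le m\}\,B\,n^\top X_kn/m$ lie in $[0,1]$. Apply Lemma~\ref{lem:mart} to them with $\epsilon=\sqrt\eta/2$. Take a union bound over the levels and over a net of the sphere of radius $\lambda/(T(\lambda+TH))$. For basis-vector features all the matrices are diagonal, and we use the $d$ basis vectors instead of the net. In both cases the choice $a=O(\iota)$ makes the total failure probability at most $\delta$.

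At the level with $n^\top\Sigma n\le m<2n^\top\Sigma n$, all the indicators equal one. Therefore
\[
|n^\top(\Sigma-\lambda I-\bar\Sigma)n|\lesssim\sqrt\eta\,n^\top\Sigma n+\frac{\iota m}{B\sqrt\eta}\lesssim\sqrt\eta\,n^\top\Sigma n.
\]
Both matrices here have norm at most $\lambda+TH$. Passing from the net to the sphere changes each quadratic form by at most $2\lambda/T\le2\sqrt\eta\,n^\top\Sigma n$.
\end{proof}

From now on we condition on the expert data and on an exploration phase for which the conclusions of Lemma~\ref{lem:explore} hold.

\begin{lemma}[Validity of the tests]\label{lem:valid}
If $C_0$ is large enough, then in every round, given the past and the forecast, every test satisfies
\[
|\E Z_j-L_j(\theta^\star)|+\E Z_j^2\le r_j.
\]
\end{lemma}

\begin{proof}
For test $0$, we have $Z_0^2\le\eta^2$ and $\E Z_0/\eta=J(\pi_t,f_t)-J^u_{P_\vartheta}(\pi_t,f_t)$. We make three replacements, using \eqref{eq:cover} each time. Replacing $J$ by $J^u_{P^\star}$ costs $O(\Delta)$. By Lemma~\ref{lem:pert}(c), replacing the resulting difference by $\sum_h\mu_h((P^\star-P_\vartheta)U_h)$ costs $O(\ell\Delta)$. By Assumption~\ref{as:res}(a), replacing this sum by $L_0(\theta^\star)/\eta$ costs at most $\sum_h\mu_h(b)\le\sum_h\mu_h(u)\lesssim\Delta$. The last step uses \eqref{eq:bu} and the fact that $\mu_h$ vanishes where $u=1$.

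For test $(h,x)$, write $z=z_{h,x}(\theta^\star)$, $v=v_{h,x}$ and $Z=-\eta Y/w$. Then
\[
Y=\psi^\top Xz+\sum_i\omega_i\langle\psi,\phi(x_i)\rangle\big(\xi(x_i,s_{i+1})-\langle z,\phi(x_i)\rangle\big).
\]
The sum is a martingale by Assumption~\ref{as:res}(b). Note that $\lambda\|\psi\|_2^2\le\|\psi\|_\Sigma^2=w$ and $\|z\|_\Sigma^2\le\|z\|^2_\Lambda\le6\beta v$. By \eqref{eq:replay}, \eqref{eq:gram} and $\eta\beta\le\iota$,
\[
|\langle z,\phi(x)\rangle-T\,\E Y|=|\psi^\top(\Sigma-\bar\Sigma)z|
\le\lambda\|\psi\|_2\|z\|_2+C\sqrt\eta\,\|\psi\|_\Sigma\|z\|_\Sigma\lesssim\sqrt{\iota wv}.
\]
Thus $|\E Z-L(\theta^\star)|\lesssim\frac1T\sqrt{\iota\,\eta^2v/w}\le\frac1T(\eta^2v/w+\iota)$.

Since $\omega_i^2\le\omega_i$, the martingale has second moment at most $6v\,\E[\psi^\top X\psi]$. For the other part of $Y$, \eqref{eq:replay} gives $z^\top Xz\le6\beta v/B\le6v$, so $(\psi^\top Xz)^2\le6v\,\psi^\top X\psi$. Finally, $\E[\psi^\top X\psi]=\psi^\top\bar\Sigma\psi/T\lesssim w/T$ by \eqref{eq:gram}. Hence $\E Z^2\lesssim\eta^2v/(wT)$.
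\end{proof}

\begin{lemma}[Passing the tests]\label{lem:forecast}
A law satisfying \eqref{eq:hedge} exists in every round. With probability at least $1-\delta$, every $j\in\mathcal J$ satisfies
\begin{equation}\label{eq:pass}
\sum_tL_{t,j}(\theta^\star)\le2\sum_tr_{t,j}+1+2\ln(|\mathcal J|/\delta).
\end{equation}
\end{lemma}

\begin{proof}
Each $G_\vartheta$ is affine and vanishes at $\vartheta$. So $G_\vartheta(\theta)=\langle\nabla G_\vartheta,\theta-\vartheta\rangle$, with the gradient taken in the affine hull of $\Theta$. By Assumption~\ref{as:res}(c), these functions are uniformly bounded on $\Theta$. Since $\Theta$ has nonempty relative interior, their gradients are bounded by some $\Gamma$.

Iterate $\vartheta^{i+1}=\operatorname{Proj}_\Theta(\vartheta^i+\gamma\nabla G_{\vartheta^i})$ for $n$ steps, with $\gamma=\operatorname{diam}(\Theta)/(\Gamma\sqrt n)$. Telescoping $\|\vartheta^i-\theta\|^2$ as in \cite{zinkevich} gives
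\[
\frac1n\sum_{i\le n}G_{\vartheta^i}(\theta)\le\frac{\Gamma\operatorname{diam}(\Theta)}{\sqrt n}\qquad\text{for all }\theta\in\Theta.
\]
For $n\ge(T\Gamma\operatorname{diam}\Theta)^2$, the uniform law on the iterates satisfies \eqref{eq:hedge}.

Write $q(Z)=1+Z+Z^2/2>0$ and $L=L_{t,j}(\theta^\star)$. Given the past and the forecast, Lemma~\ref{lem:valid} yields
\[
\E[e^{-r}q(Z)]\le e^{-r}(1+r+L)\le1+e^{-r}L.
\]
Sum against $M_{t,j}$, average over the forecast, and apply \eqref{eq:hedge} at $\theta^\star$. Induction gives $\E\sum_jM_{T+1,j}\le(1+1/T)^T|\mathcal J|\le e|\mathcal J|$.

Next, $q(Z)q(-Z)=1+Z^4/4\ge1$. Lemma~\ref{lem:valid} therefore also gives
\[
\E[e^{L-r}/q(Z)]\le e^{L-r}(1-L+r)\le1.
\]
So $M'_j=\prod_te^{L_{t,j}(\theta^\star)-r_{t,j}}/q(Z_{t,j})$ has mean at most one. By Cauchy--Schwarz,
\[
\E\sum_j\exp\Big(\frac12\sum_t\big(L_{t,j}(\theta^\star)-2r_{t,j}\big)\Big)=\E\sum_j\sqrt{M_{T+1,j}M'_j}\le\sqrt e\,|\mathcal J|.
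\]
Markov's inequality gives \eqref{eq:pass}.
\end{proof}

The allowances involve the variance of the forecast values. The next lemma bounds their sum along the expert's path, by a total variance argument of the kind used in \cite{mvp}.

\begin{lemma}[Total variance]\label{lem:var}
Let $U_h$ be given by \eqref{eq:plan} for some $\vartheta\in\Theta$. Let $\mu_h$ be the stopped occupancies of any policy under $P^\star$. Then $\mathcal V:=\sum_h\mu_h(\Var_{P_\vartheta}U_h)\lesssim1$.
\end{lemma}

\begin{proof}
We have $U_h^2\le V_{h+1}^2+2/H$. For every action $a$, we also have $V_h(s)^2\le(1-u(s,a))(P_\vartheta U_h(s,a))^2$. Hence
\[
\mu_h(P^\star U_h^2)\le2/H+\mu_{h+1}\big((P_\vartheta U_{h+1})^2\big),
\]
where the last term is absent for $h=H-1$. Subtract $\mu_h((P^\star U_h)^2)$ and sum over $h$ to get
\[
\sum_h\mu_h(\Var_{P^\star}U_h)\le2+2\sum_h\mu_h\big(|(P_\vartheta-P^\star)U_h|\big)\le2+2\sqrt{6(\mathcal V+1)}.
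\]
The second step uses Lemma~\ref{lem:hell}, \eqref{eq:bu}, Cauchy--Schwarz and $\sum_h\mu_h(u)\le1$. Lemma~\ref{lem:hell} also gives $\Var_{P_\vartheta}U_h\le2\Var_{P^\star}U_h+2u$ where $u<1$. Thus $\mathcal V\le6+4\sqrt{6(\mathcal V+1)}$, which bounds $\mathcal V$ by an absolute constant.
\end{proof}

\begin{lemma}[Optimism on average]\label{lem:opt}
Let $V_{t,h}$ and $U_{t,h}$ be the functions \eqref{eq:plan} for $\vartheta_t$. On the event \eqref{eq:pass},
\[
\frac1T\sum_t\big[V_{t,0}(s_0)-J(\pi^e,f_t)\big]\lesssim\eta+\Delta.
\]
\end{lemma}

\begin{proof}
Put $e_{t,h}=(P_{\vartheta_t}-P^\star)U_{t,h}$. Let $\bar e_h$ and $\bar v_h$ be the averages over $t$ of $e_{t,h}$ and of $\Var_{P_{\vartheta_t}}U_{t,h}$.

Multiply \eqref{eq:pass} for test $(h,x)$ by $w/\eta$. Since $\iota w/\eta=Bw=u(x)\ge b(x)$, Assumption~\ref{as:res}(a) gives $\bar e_h(x)\lesssim\eta\bar v_h(x)+u(x)$. We claim that on all of $\mathcal X$,
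\begin{equation}\label{eq:point}
(1-u)\bar e_h\lesssim\eta(1-u)\bar v_h+u+\frac1{TH}.
\end{equation}
We have just shown this at the tested points. It is trivial where $u=1$. Where $u=0$ we have $b=0$, so $\bar e_h=0$. Thus \eqref{eq:point} holds on $\mathcal N$. Both sides are $O(K+B/\lambda)$-Lipschitz in $\phi(x)$, so it extends to $\mathcal X$ by the choice of the net radius.

Let $\nu_h,\mu_h$ be the stopped occupancies of $\pi^e$ under $P^\star$. By \eqref{eq:plan},
\[
\nu_h(V_{t,h})\le\mu_h(P_{\vartheta_t}U_{t,h})=\mu_h(e_{t,h})+\mu_h(P^\star f_t)/H+\nu_{h+1}(V_{t,h+1}).
\]
Summing over $h$ gives $V_{t,0}(s_0)\le\sum_h\mu_h(e_{t,h})+J^u_{P^\star}(\pi^e,f_t)$, and $J^u_{P^\star}\le J$. Now average over $t$ and integrate \eqref{eq:point} against $\nu_h$:
\[
\sum_h\mu_h(\bar e_h)\lesssim\eta\sum_h\mu_h(\bar v_h)+p^u_{\theta^\star}(\pi^e)+1/T\lesssim\eta+\Delta.
\]
The last step uses Lemma~\ref{lem:var} and \eqref{eq:cover}.
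\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:valid} gives $\eta[J(\pi_t,f_t)-V_{t,0}(s_0)]\le L_{t,0}(\theta^\star)+r_0$. Apply \eqref{eq:pass} to test $0$, and use $\iota/(\eta T)=B/T\le\Delta$. Adding Lemma~\ref{lem:opt}, we obtain
\begin{equation}\label{eq:policy}
\frac1T\sum_t\big[J(\pi_t,f_t)-J(\pi^e,f_t)\big]\lesssim\eta+\ell\Delta.
\end{equation}

It remains to pass from $f_t$ to a fixed cost. The gains $g_t$ are linear in $f$ and lie in $[-1,1]$. The regret bound for exponential weights gives $\sum_t[g_t(f)-g_t(f_t)]\le2\sqrt{T\ln|\F|}$ for all $f\in\F$. Given the past and $\pi_t$, the mean of $g_t(f)$ is $J(\pi_t,f)-\widehat J^e(f)$. By Azuma's inequality and a union bound, with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
J(\bar\pi,f)-\widehat J^e(f)\le\frac1T\sum_t\big[J(\pi_t,f_t)-\widehat J^e(f_t)\big]+O\Big(\sqrt{\ln(2|\F|/\delta)/T}\Big).
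\]
By Hoeffding's inequality, with probability at least $1-\delta$ over the expert data, $|\widehat J^e(f)-J(\pi^e,f)|\le\sqrt{\ln(2|\F|/\delta)/(2N)}$ on $\F$, and hence on its convex hull. Together with \eqref{eq:policy}, this gives
\[
\Gap(\bar\pi)/H\lesssim\eta+\ell\Delta+\sqrt{\ln(2|\F|/\delta)/\min\{N,T\}}.
\]
Finally, $\eta\le\ell\sqrt{\kappa d/T}$ and $\ell\Delta=\ell^2\beta d/T+\ell^3\kappa d/T+\ell^2\sqrt{\kappa d/T}$. By \eqref{eq:wlog}, the middle term is at most the last. The failure probabilities add up to at most $6\delta$.
\end{proof}

\subsection{Discrete MDPs}\label{app:tab}

We verify Example~\ref{ex:tab} and prove Corollary~\ref{cor:tab}. The parameter is the transition table itself.

\emph{Calibration.} Let $n_k(x)$ be the visit count and $\widehat P_k(x)$ the empirical law of the successors. Put $\beta_0=S\ln(TH+1)+\ln(SATH/\delta)$, and let
\[
\Theta_k=\{P:\ n_k(x)\,D^2(\widehat P_k(x),P(x))\le\beta_0\text{ for all visited }x\}.
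\]
This set is compact and convex. The empirical law $\widehat P$ of $n$ independent draws from $P$ satisfies $\Pr(n\,\mathrm{KL}(\widehat P\|P)>a)\le(n+1)^Se^{-a}$ \cite[Theorem 11.2.1]{cover}. Apply this to the first $n$ successors of $x$, for each $x$ and each $n\le TH$. Since $D^2\le\mathrm{KL}$, all the $\Theta_k$ contain $P^\star$ with probability at least $1-\delta$. Two members of $\Theta_k$ satisfy $D^2\le\min\{2,4\beta_0/n_k(x)\}\le8\beta_0/(1+n_k(x))$. So Assumption~\ref{as:cal} holds with $\beta=8\beta_0$.

\emph{Residuals.} Take
\[
\xi(x',s')=\mathbf 1\{x'=x\}\big(U(s')-P_\vartheta U(x)\big),\qquad z(\theta)=(P_\theta-P_\vartheta)U(x)\,e_x.
\]
Part (a) holds with no error, and the mean in (b) is correct. By Lemma~\ref{lem:hell}, $\xi$ has second moment at most $2v$. This bounds both its variance and $\|z\|_2^2$. The same lemma gives $\|z\|_\Lambda^2\le(1+n_{T+1}(x))\cdot6b(x)v=6\beta v$.

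\emph{The corollary.} A $1/T$-net of $\F$ in the supremum norm needs at most $\min\{|\F|,(T+1)^S\}$ elements, and using it changes $\Gap$ by at most $2H/T$. In Theorem~\ref{thm:main}, the term involving $\ln|\F|/T$ is then $\widetilde O(H\sqrt{S/T})$. This proves the bound.

For the computation, $1/w\le1+TH$, so every coefficient of $G_\vartheta$ is at most $2H$ in absolute value. Also $\operatorname{diam}\Theta\le\sqrt{2SA}$. Lemma~\ref{lem:forecast} therefore needs at most $8H^2S^3A^2T^2$ gradient steps per round. Each step consists of dynamic programming and one projection onto $\Theta$. \qed

\subsection{KNRs}\label{app:knr}

We verify Example~\ref{ex:knr}. Two Gaussians with covariance $\sigma^2I$ and means $m,m'$ satisfy $\|\cdot\|_1\le\|m-m'\|_2/\sigma$ and $D^2\le\|m-m'\|_2^2/(4\sigma^2)$. The first inequality gives $K=R/\sigma$.

\emph{Calibration.} Let $\widehat\theta_k$ be the ridge estimator with penalty $\lambda$. We use \cite[Lemma B.5]{knr}, in the form quoted in \cite[Appendix A.2]{mobile}: with probability at least $1-\delta$, for all $k$,
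\[
\|(\widehat\theta_k-\theta^\star)\Lambda_k^{1/2}\|_{\rm op}^2\le2\lambda\|\theta^\star\|_{\rm op}^2+8\sigma^2\Big(d_s\ln5+2\ln\frac{k^2}\delta+\ln4+\ln\frac{\det\Lambda_k}{\det\lambda I}\Big).
\]
For $k\le T+1$, the right side is at most $\sigma^2\beta/4$ for some $\beta=O(d_s+d\ell)$. Let
\[
\Theta_k=\{\theta:\ \|\theta\|_{\rm op}\le R,\ \|(\theta-\widehat\theta_k)\Lambda_k^{1/2}\|_{\rm op}^2\le\sigma^2\beta/4\}.
\]
Any two members satisfy $\|(\theta-\theta')\Lambda_k^{1/2}\|^2_{\rm op}\le\sigma^2\beta$. Hence $\|(\theta-\theta')\phi(x)\|_2^2\le\sigma^2b_k(x)$, and Assumption~\ref{as:cal} follows.

\emph{Residuals.} Let $\Psi(m)=\E\,U(m+\sigma W)$ for a standard Gaussian vector $W$, and put $g=\nabla\Psi(\vartheta\phi(x))$. Differentiating the density gives $\sigma g=\E[U(\vartheta\phi(x)+\sigma W)W]$. By Bessel's inequality, $\sigma^2\|g\|_2^2\le\Var_{P_\vartheta}U(x)\le v$. For every $m$ and every unit vector $n$, we likewise have
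\[
|n^\top\nabla^2\Psi(m)\,n|=\sigma^{-2}\big|\E\big[U(m+\sigma W)(\langle n,W\rangle^2-1)\big]\big|\le\sigma^{-2}.
\]
Take
\[
\xi(x',s')=\langle g,s'-\vartheta\phi(x')\rangle,\qquad z(\theta)=(\theta-\vartheta)^\top g.
\]
Taylor's theorem bounds the error in (a) by $\|(\theta-\vartheta)\phi(x)\|_2^2/(2\sigma^2)\le b(x)$. In (b), the mean is correct and the variance is $\sigma^2\|g\|_2^2\le v$. For (c), we have $\|z\|_\Lambda^2\le\sigma^2\beta\|g\|_2^2\le\beta v$ and $\lambda\|z\|_2^2\le4\lambda R^2\|g\|_2^2\le4v$.

Corollary~\ref{cor:knr} now follows from Theorem~\ref{thm:main}, because $d^2/T\le d/\sqrt T$ whenever the bound is nontrivial. \qed

\subsection{General Calibrated Models}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Use $u_k=\min\{1,\sigma_k\}$ in the $\ell_1$ case and $u_k=\min\{1,\sigma_k^2\}$ in the Hellinger case. Since $D^2\le\|\cdot\|_1$, Lemma~\ref{lem:pert} applies to $\widehat P_k$ and $P^\star$ in both cases, whenever $\widehat P_k$ is calibrated.

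In episode $k$, run a policy attaining $\hat p_k=\max_\pi p^{u_k}_{\widehat P_k}(\pi)$. Let $k^*$ minimize $\hat p_k$, and return a minimizer $\hat\pi$ of $\max_{f\in\F}[J_{\widehat P_{k^*}}(\pi,f)-\widehat J^e(f)]$.

If $\widehat P_k$ is calibrated, Lemma~\ref{lem:pert}(a) gives $\hat p_k\le24\,\E_k\min\{1,\sum_hu_k(x_h^k)\}$. Let $\mathcal E$ be the event that all the models are calibrated. In the Hellinger case, $\E[\hat p_{k^*}\mathbf 1_{\mathcal E}]\le24\bar\I_T/T$. In the $\ell_1$ case, Cauchy--Schwarz gives $\E[\hat p_{k^*}\mathbf 1_{\mathcal E}]\le24\sqrt{H\I_T/T}$.

Let $\varepsilon=\sup_{\pi,f}|J(\pi,f)-J_{\widehat P_{k^*}}(\pi,f)|$. On $\mathcal E$, stopping changes each of the two costs by at most $24\hat p_{k^*}$. In the Hellinger case, Lemma~\ref{lem:pert}(b) then gives $\varepsilon\lesssim\sqrt{\hat p_{k^*}}$. In the $\ell_1$ case, swap the kernels one step at a time. With $\mu_h$ taken under $\widehat P_{k^*}$, the stopped costs differ by at most $\sum_h\mu_h(\|P^\star-\widehat P_{k^*}\|_1)\le\hat p_{k^*}$, so $\varepsilon\lesssim\hat p_{k^*}$.

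Comparing $\hat\pi$ with $\pi^e$ in the planning objective gives
\[
\Gap(\hat\pi)/H\le2\varepsilon+2\max_{f\in\F}|\widehat J^e(f)-J(\pi^e,f)|.
\]
Take expectations, using Jensen's inequality, the sub-Gaussian maximal inequality, and $\Gap\le H$ outside $\mathcal E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We adapt the standard hard instances for contextual and linear bandits. Each family has a hidden vector $a^\star$ with $m$ independent uniform coordinates, which the expert plays. In (i) and (ii), the law of the expert's states does not depend on $a^\star$, so the demonstrations are only extra randomness for the learner. The bandit reduction in \cite{mobile} uses the same device.

\emph{(i)} Let $m=S-3$. From $s_0$, the process moves to a uniform context $i\in\{1,\dots,m\}$. There, action $a$ leads to an absorbing good state with probability $\frac12+\epsilon\mathbf 1\{a=a_i^\star\}$, and otherwise to an absorbing bad state. The cost is the indicator of the bad state. Let $\hat a_i$ be the action that $\hat\pi$ draws in context $i$. The expected gap is $(H-1)\frac\epsilon m\sum_i\Pr(\hat a_i\ne a_i^\star)$.

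Take $\epsilon=\frac18\min\{1,\sqrt{mA/T}\}$. Fix $i$ and the other coordinates of $a^\star$. Let $Q_a$ be the law of the experiment when $a_i^\star=a$. Let $Q_0$ be its law when all actions at $i$ succeed with probability $\frac12$ and the demonstrations keep the same law. If $n(i,a)$ counts online visits, then $\mathrm{KL}(Q_0\|Q_a)\le4\epsilon^2\,\E_{Q_0}n(i,a)$ and $\sum_a\E_{Q_0}n(i,a)=T/m$. By the inequalities of Pinsker and Jensen,
\[
\frac1A\sum_aQ_a(\hat a_i=a)\le\frac1A+\sqrt{\frac{2\epsilon^2T}{mA}}\le\frac34.
\]
So the gap averaged over $a^\star$ is at least $(H-1)\epsilon/4$.

\emph{(ii)} Let $m=d-1$, $\mathcal S=\mathbb R$, $s_0=0$ and $\mathcal A=\{\pm1\}^m$. Set $\phi(0,a)=(a/\sqrt m,0)$, and $\phi(s,a)=(0,\operatorname{sign}s)$ for $s\ne0$. Let $\theta^\star=(\epsilon a^\star/\sqrt m,\sqrt{2\ln(4H)})$ with $\epsilon=\frac14\min\{1,m/\sqrt T\}$. The cost is $\mathbf 1\{s<0\}$.

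A first action $\hat a$ gives $s_1\sim\mathrm N(\epsilon\langle\hat a,a^\star\rangle/m,1)$. Afterwards, the sign flips at each step with a fixed probability $q\le1/(4H)$. With $\Phi$ the normal distribution function, the gap of $\hat a$ is
\[
\sum_{h=1}^H(1-2q)^{h-1}\big[\Phi(\epsilon)-\Phi(\epsilon\langle\hat a,a^\star\rangle/m)\big]\gtrsim\frac{H\epsilon}m\sum_i\mathbf 1\{\hat a_i\ne a^\star_i\}.
\]
Flipping one coordinate of $a^\star$ moves the mean of $s_1$ by $2\epsilon/m$. The two experiments then have KL divergence $2T\epsilon^2/m^2\le1/8$. By Pinsker's inequality, $\Pr(\hat a_i\ne a_i^\star)\ge3/8$ for each $i$. So the average gap is $\gtrsim H\epsilon$.

\emph{(iii)} From $s_0$, move to a uniform context $i\in\{1,\dots,m\}$. Action $a\in\{\pm1\}$ leads to the absorbing state $(i,y)$, for $y\in\{\pm1\}$, with probability $(1+\epsilon ay)/2$. The cost is $\mathbf 1\{y\ne a_i^\star\}$ at $(i,y)$ and zero elsewhere. Let $\F$ consist of these $2^m$ costs. Under the true cost, the expected gap is $(H-1)\frac\epsilon m\sum_i\Pr(\hat a_i\ne a_i^\star)$.

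Online episodes carry no information about $a^\star$. Take $\epsilon=\frac14\min\{1,\sqrt{m/N}\}$. Flipping one coordinate changes the law of the demonstrations by KL divergence $\frac Nm\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3N\epsilon^2/m\le3/16$. Pinsker's inequality gives $\Pr(\hat a_i\ne a_i^\star)\ge1/3$. So the average gap is at least $(H-1)\epsilon/3$. \qed

\section{Auxiliary Lemmas}

Both lemmas are standard.

\begin{lemma}\label{lem:hell}
Let $P,Q$ be probability measures, $D^2=D^2(P,Q)$ and $0\le U\le1$. Then
\[
\Var_PU\le P(U-QU)^2\le2\Var_QU+2D^2,\qquad (PU-QU)^2\le6D^2(\Var_QU+D^2).
\]
\end{lemma}

\begin{proof}
Let $g=U-QU$, so that $|g|\le1$. The first claim follows from $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$. For the second, factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. Cauchy--Schwarz gives $((P-Q)g)^2\le2D^2(Pg^2+Qg^2)$, and the first claim bounds $Pg^2$.
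\end{proof}

\begin{lemma}\label{lem:mart}
Let $y_1,\dots,y_T\in[0,1]$ be adapted, with conditional means $\E_ky_k$. For $0<\epsilon\le1/2$ and $a>0$, with probability at least $1-2e^{-a}$,
\[
\Big|\sum_k(y_k-\E_ky_k)\Big|\le2\epsilon\sum_ky_k+2a/\epsilon.
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{\pm\epsilon y}\le1+(\pm\epsilon+\epsilon^2)y$. So $\exp\sum_k[\pm\epsilon(y_k-\E_ky_k)-\epsilon^2\E_ky_k]$ has mean at most one for either sign. Call the left side of the claim $W$. By Markov's inequality, with the stated probability,
\[
W\le\epsilon\sum_k\E_ky_k+a/\epsilon\le\epsilon\sum_ky_k+W/2+a/\epsilon.
\]
Rearranging proves the claim.
\end{proof}

\end{document}
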